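# Reconstruction of acoustic sources from phaseless far-field data with one reference source

Claude

*Autonomous unpublished manuscript*

**Abstract.** The phaseless Fourier method of Zhang, Guo, Sun and Wang uses two reference point sources, which follow the observation direction, and three intensities for each Fourier coefficient. We ask whether the second reference source is needed. We prove that one reference source and two intensities per coefficient determine every complex source compactly supported in the computational cube, without oversampling. One intensity does not suffice, and neither does a reference source at rest. The stability is logarithmic, with the optimal exponent. For real sources the inversion loses at most one derivative. The main tool is a unique continuation theorem at two times for the half-wave equation on the torus.

## 1 Introduction

Identifying a source from the waves it radiates is a basic task in acoustic and medical imaging. When multi-frequency data with phase are available, the Fourier method [17, 18] solves this problem directly. In its far-field version, each Fourier coefficient of the source is read from one measurement, taken at a wave vector in a fixed lattice.

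Often only intensities can be recorded, and a common remedy is to add known sources. This was done for near-field data in [19]. Ji, Liu and Zhang [5] proved uniqueness from three far-field intensities on a band of wavenumbers, and treated two intensities under a sign condition. Novikov and Sivkin [9] and Hohage, Novikov and Sivkin [3] need only one or two intensities when a known background is disjoint from the unknown object. These results use a continuum of wave vectors. Zhang, Guo, Sun and Wang [20] gave a formula that applies at each lattice point separately. It requires two reference sources, placed on the line of observation, and three intensities. This count looks minimal, since Gao, Sun, Wang and Xu [1] showed that $3d$ moduli of affine measurements are needed to determine all vectors in $\mathbb C^d$.

Motivated by [20], we ask what happens on the lattice when the second reference source is removed. Each Fourier coefficient then has, in general, two possible values. Moreover, sampling makes the problem periodic, so the source cannot be separated from its twin image by placing the reference far away. We show that the source is nevertheless unique, and we find the optimal modulus of stability. The reason is a property of the half-wave equation $\partial_t w=\mathrm i\sqrt{-\Delta}\,w$ on a torus of dimension at least two: *a nonzero solution that vanishes near the boundary of a period cell at one time cannot vanish near a non-contractible closed curve at any other time.* To our knowledge, both this property and the uniqueness theorem are new.

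The closest work in method is that of Maretzke [6] and Maretzke and Hohage [7] on Fresnel holograms with continuous data. From [7] we take the reduction of the twin image to a problem at two times, and the idea that a support constraint compensates for the zeros of a transfer function. Their estimate for complex objects turns the Fresnel propagator into a Fourier transform on $\mathbb R^m$, a step that is unavailable here. Our continuation in complex time is related to the anti-locality of $\sqrt{-\Delta}$ [8, 12], and our wave packets are a variant of those of analytic microlocal analysis [13]. Small denominators like ours occur in snapshot problems for waves [2, 16], where they lead to Diophantine conditions. We need no such condition. For other recent uses of a point reference, see [10].

Section 2 describes the model and reduces the data to linear equations. Sections 3 and 4 treat real and complex sources, respectively. Section 5 gives a convergent reconstruction scheme. The examples in Section 6 show that the results are sharp.

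## 2 One reference source and the interference formula

Let $u$ be the radiating solution of $\Delta u+k^2u=S$ in $\mathbb R^m$, where $S\in L^2(\mathbb R^m)$ is independent of $k$. The physical cases are $m=2,3$, but the proofs hold for every $m\ge2$. The far-field pattern is
$$u_\infty(\hat x,k)=-\gamma_m\hat S(k\hat x),\qquad \hat S(\xi)=\int S(y)e^{-\mathrm i\xi\cdot y}\,dy .$$
Here $\hat x$ lies on the unit sphere $\Omega$, and $\gamma_m=\gamma_m(k)\neq0$ is known.

As in [20], $S$ is compactly supported in an open cube $D$. After a dilation, $D=(-\pi,\pi)^m$. For $0<\delta\le1$, let $L^2_\delta$ be the space of complex $L^2$ functions supported in $K_\delta=[-\pi+\delta,\pi-\delta]^m$. We use the Sobolev norms
$$\|S\|_s^2=(2\pi)^{-m}\sum_{l\in\mathbb Z^m}(1+|l|)^{2s}|\hat S(l)|^2 ,$$
which on $L^2_\delta$ are equivalent to those of $H^s(\mathbb R^m)$. In particular $\|S\|_0=\|S\|_{L^2}$.

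**Definition 2.1 (Admissible measurements).** For $l\in\mathbb Z^m\setminus\{0\}$, the admissible wavenumber is $k_l=|l|$ and the admissible direction is $\hat x_l=l/|l|$.

Fix a real $\alpha\ne0$. For the measurement with index $l$, we add a point source of known strength $c_l\ge0$ at $\alpha\hat x_l$. Divided by $|\gamma_m|$, the far-field moduli without and with this source are
$$U_l(S)=|\hat S(l)|,\qquad V_l(S)=|\hat S(l)+c_le^{-\mathrm i\alpha|l|}| .$$
The first reference source of [20], for the unit cube, corresponds to $\alpha=\pi$ and $c_l=\max_{|\xi|=|l|}|\hat S(\xi)|$.

**Problem 2.1.** Given $\alpha$ and the strengths $c_l$, determine $S$ from $U_l(S)$ and $V_l(S)$, $l\neq0$.

Expanding the square gives the interference formula
$$V_l(S)^2-U_l(S)^2-c_l^2=2c_l\,\mathcal AS(l),\qquad \mathcal AS(l):=\Re\big(e^{\mathrm i\alpha|l|}\hat S(l)\big).\tag{2.1}$$
We shall see that this one real number per complex coefficient determines $S$.

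For stability estimates we assume
$$|\hat S(l)|\le2c_l,\qquad l\neq0.\tag{2.2}$$
The scaling of [20] satisfies (2.2), even if it is computed with a relative error of up to $50\%$. For two sources measured with the same strengths, put
$$\eta_l=\max\{|U_l(S)-U_l(S')|,\ |V_l(S)-V_l(S')|\}.$$
If $S$ satisfies (2.2), then
$$|\mathcal A(S-S')(l)|\le6\eta_l.\tag{2.3}$$
Indeed, if $c_l\le\eta_l$, then $|\hat S(l)|+|\hat S'(l)|\le5\eta_l$. Otherwise $U_l(S)+U_l(S')\le5c_l$ and $V_l(S)+V_l(S')\le7c_l$, and (2.3) follows from (2.1).

We fix an arbitrary $N_0\ge1$ and never use data with $|l|<N_0$. In particular, the auxiliary small wavenumber of [17, 20] is not needed. The letters $C$ and $\beta$ denote positive constants that may change from line to line. They depend only on fixed parameters such as $m,\delta,\alpha,N_0,s$.

## 3 Stability for real sources

If $S$ is real, then $\hat S(-l)=\overline{\hat S(l)}$, and so
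$$\mathcal AS(\pm l)=\cos(\alpha|l|)\,\Re\hat S(l)\mp\sin(\alpha|l|)\,\Im\hat S(l).\tag{3.1}$$
The determinant of this system is $\sin(2\alpha|l|)$, which may vanish or be extremely small. We first show that the coefficients at such points can be interpolated from the others. This estimate will also be needed for complex sources.

We use Ingham's inequality [4]. If the real numbers $\lambda_j$ have gaps at least $L$, and $I$ is an interval of length greater than $2\pi/L$, then
$$\sum|a_j|^2\le C(L,|I|)\int_I\Big|\sum a_je^{\mathrm i\lambda_jx}\Big|^2dx .$$

**Lemma 3.1.** Let $L=\lceil13/\delta\rceil$ and let $J\ge L$ be an integer. Suppose that $B\subset\mathbb Z$, and that any three elements $j_1<j_2<j_3$ of $B\setminus[-J,J]$ satisfy $j_3-j_1\ge L$. If $h\in L^2(\mathbb R)$ is supported in $[-\pi+\delta,\pi-\delta]$, then
$$|\hat h(b)|\le C(\delta,J)\sum_{j\in\mathbb Z\setminus B}(1+|j-b|)^{-5}|\hat h(j)|,\qquad b\in B.$$

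*Proof.* Taking alternate elements splits $B\setminus[-J,J]$ into two sets with gaps at least $L$. Remove from each the at most two points at distance less than $L$ from $b$, and call the resulting sets $B_1,B_2$.

Ingham's inequality applies to $B_i\cup\{b\}$ on $I=(-\delta/4,\delta/4)$. By duality, there are $\phi_i\in L^2(I)$ of norm at most $C(\delta)$ with $\hat\phi_i(b)=1$ and $\hat\phi_i=0$ on $B_i$. The set $B_0=B\setminus(B_1\cup B_2\cup\{b\})$ has at most $2J+5$ elements. Fix $\psi\in C_c^\infty(I)$ with $\hat\psi(0)=1$, and define $\phi$ by
$$\hat\phi(\xi)=\hat\phi_1(\xi)\hat\phi_2(\xi)\hat\psi(\xi-b)\prod_{b'\in B_0}\Big(1-\frac{\xi-b}{b'-b}\Big).$$
Then $\phi$ is smooth and supported in $[-3\delta/4,3\delta/4]$. Also $\hat\phi(b)=1$, $\hat\phi=0$ on $B\setminus\{b\}$, and $|\hat\phi(\xi)|\le C(\delta,J)(1+|\xi-b|)^{-5}$.

The smooth function $\phi*h$ is supported in $(-\pi,\pi)$. Evaluating its Fourier series at $\pi$ gives $\sum_j(-1)^j\hat\phi(j)\hat h(j)=0$, and the lemma follows. ∎

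**Theorem 3.1.** Let $T\in\mathbb R\setminus\{0\}$. There is $\kappa=\kappa(T,\delta)>0$ such that, for every $N_0$ and all $f\in L^2_\delta$,
$$\|f\|_{-1}^2\le C\sum_{l\in G}\sin^2(T|l|)\,|\hat f(l)|^2,\qquad G=\{l:\ |l|\ge N_0,\ |\sin(T|l|)|\ge\kappa|l|^{-3}\}.$$

*Proof.* Take $L$ as in Lemma 3.1, $\kappa=|T|/(4(1+L)^4)$, and an integer $J\ge\max\{N_0,L,|T|L^3\}$. Fix $l'\in\mathbb Z^{m-1}\setminus\{0\}$, and put
$$\rho(t)=(t^2+|l'|^2)^{1/2},\qquad w=\rho''=|l'|^2\rho^{-3}.$$
Since $\rho\ge1$ and $|\rho'|\le1$,
$$\rho^{-3}\le w\le\rho^{-1},\qquad w(t)\le(1+|t-t'|)^3w(t').\tag{3.2}$$
Let $B$ consist of the integers $j$ with $|j|\le J$ or $|\sin T\rho(j)|<\kappa w(j)$.

We check the hypothesis of Lemma 3.1. Suppose that $j_1<j_2<j_3$ lie in $B\setminus[-J,J]$ and $j_3-j_1<L$. They then lie on the same side of $[-J,J]$. By the mean value theorem for divided differences, there is $t\in[j_1,j_3]$ with
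$$\begin{aligned}X&:=T\big[(j_3-j_2)\rho(j_1)-(j_3-j_1)\rho(j_2)+(j_2-j_1)\rho(j_3)\big]\\&=\tfrac12T(j_2-j_1)(j_3-j_2)(j_3-j_1)\,w(t).\end{aligned}$$
Thus $|T|w(t)\le|X|\le|T|L^3/J\le1$. On the other hand, each $T\rho(j_i)$ is within $\frac\pi2\kappa(1+L)^3w(t)$ of $\pi\mathbb Z$. Hence
$$|X|=\operatorname{dist}(X,\pi\mathbb Z)\le\pi L\kappa(1+L)^3w(t)<|T|w(t),$$
a contradiction.

Apply Lemma 3.1 with $\hat h(j)=\hat f(j,l')$. By (3.2),
$$w(b)|\hat h(b)|\le C\sum_{j\notin B}(1+|j-b|)^{-2}w(j)|\hat h(j)|,\qquad b\in B,$$
where $C$ is independent of $l'$. For $j\notin B$ we have $\kappa w(j)\le|\sin T\rho(j)|$ and $(j,l')\in G$. Young's inequality and summation over $l'$ therefore give
$$\sum_{l\ne0}\frac{(|l|^2-l_1^2)^2}{|l|^6}|\hat f(l)|^2\le C\sum_{l\in G}\sin^2(T|l|)|\hat f(l)|^2 .$$
The same estimate holds with $l_2$ in place of $l_1$. Since $\min\{l_1^2,l_2^2\}\le|l|^2/2$, the two estimates bound $\sum_{l\neq0}|l|^{-2}|\hat f(l)|^2$. Finally, Lemma 3.1 with $B=\{0\}$, on the line $l'=0$, bounds $|\hat f(0)|^2$ by a constant times this sum. ∎

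**Theorem 3.2.** Let $S,S'\in L^2_\delta$ be real.

(i) If $S$ satisfies (2.2), then $\|S-S'\|_{-1}\le C\big(\sum_{|l|\ge N_0}\eta_l^2\big)^{1/2}$.

(ii) Let $c_l=c>0$ be constant and let $S,S'\in H^3$. If $V_l(S)=V_l(S')$ for $|l|\ge N_0$, then $S=S'$.

*Proof.* (i) For $H=S-S'$, formula (3.1) gives
$$|\mathcal AH(l)|^2+|\mathcal AH(-l)|^2\ge\tfrac12\sin^2(2\alpha|l|)|\hat H(l)|^2 .$$
Combine this with (2.3) and Theorem 3.1 for $T=2\alpha$.

(ii) Write $\hat S(l)=p+\mathrm iq$ and $\hat S'(l)=p'+\mathrm iq'$. Then
$$V_{\pm l}(S)^2=(p+c\cos\alpha|l|)^2+(q\mp c\sin\alpha|l|)^2 .$$
Let $l\in G$, with $T=2\alpha$. Since $\sin\alpha|l|\ne0$, we obtain $q=q'$, and then
$$(p-p')(p+p'+2c\cos\alpha|l|)=0 .$$
Here $2|\cos\alpha|l||\ge\kappa|l|^{-3}$, whereas $p+p'=o(|l|^{-3})$. After increasing $N_0$, which does not change $\kappa$, we have $\hat S=\hat S'$ on $G$. Theorem 3.1 gives $S=S'$. ∎

By interpolation, (i) gives Hölder stability in $L^2$, with exponent $s/(s+1)$, for real sources bounded in $H^s$.

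## 4 Uniqueness and stability for complex sources

For complex sources, the data at $l$ and $-l$ involve different unknowns, so (3.1) is lost. We shall produce a second equation for each coefficient by analytic continuation. We begin with two kernel estimates.

For $\Re\zeta>0$ and $x\in\mathbb R^m$, the Poisson kernel is
$$P(\zeta,x)=(2\pi)^{-m}\int e^{\mathrm ix\cdot\xi-\zeta|\xi|}d\xi=b_m\,\zeta\,(\zeta^2+|x|^2)^{-(m+1)/2},\tag{4.1}$$
with a constant $b_m>0$ and the principal branch. This is classical for $\zeta>0$ [15, Chapter I] and extends by analyticity. For integers $j\ge0$ and $\omega\in\Omega$, put
$$p_j(\tau)=\frac{e^{-\tau}\tau^j}{j!},\qquad p_{j,\omega}(\xi)=\frac{e^{-|\xi|}}{j!}\Big(\frac{|\xi|+\omega\cdot\xi}2\Big)^j .$$
Then
$$0\le p_{j,\omega}(\xi)\le p_j(|\xi|)\le2^je^{-|\xi|/2},\tag{4.2}$$
$$\int_\Omega p_{j,\omega}(\xi)\,d\omega=Z_j\,p_j(|\xi|),\qquad Z_j=\int_\Omega\Big(\frac{1+\omega_1}2\Big)^jd\omega\ge\beta(1+j)^{-m}.\tag{4.3}$$
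For $t\in\mathbb R$, let $E^t_j$ and $E^t_{j,\omega}$ be the inverse Fourier transforms of $e^{\mathrm it|\xi|}p_j(|\xi|)$ and $e^{\mathrm it|\xi|}p_{j,\omega}(\xi)$. For $\sigma>0$, set
$$R^t_n=\sum_{j=0}^n(1+\sigma)^jE^t_j+P(\sigma+\mathrm it,\cdot).$$

**Lemma 4.1.** Fix $t\in\mathbb R$ and $\rho>0$. The following estimates hold with constants independent of $j,n,\omega,x$.

(a) If $|x+t\omega|\ge\rho$, then $|E^t_{j,\omega}(x)|\le Ce^{-\beta j}(1+|x|)^{-m-1}$.

(b) Fix $\sigma>0$ with $(1+2\sigma)^2<1+\rho^2$. If $|x|\ge|t|+\rho$, then $|R^t_n(x)|\le Ce^{-\beta n}(1+|x|)^{-m-1}$.

*Proof.* (a) For small purely imaginary $z$, summation under the integral sign and (4.1) give
$$\sum_jE^t_{j,\omega}(x)z^j=P\Big(1-\mathrm it-\frac z2,\ x-\frac{\mathrm iz\omega}2\Big)=\frac{b_m(1-\mathrm it-z/2)}{(Q_0-zQ_1)^{(m+1)/2}},$$
where $Q_0=|x|^2+(1-\mathrm it)^2$ and $Q_1=1+\mathrm i(\omega\cdot x-t)$. We have
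$$|Q_0|^2=\big(1+(|x|-|t|)^2\big)\big(1+(|x|+|t|)^2\big),\qquad|Q_1|^2=1+(\omega\cdot x-t)^2 .$$
Hence $|Q_1/Q_0|\le1$, with equality only at $x=-t\omega$. The quotient tends to zero as $|x|\to\infty$. By compactness, it is bounded by some $\vartheta\in(0,1)$ on the set $|x+t\omega|\ge\rho$. The binomial series now gives
$$|E^t_{j,\omega}(x)|\le C(1+j)^m\vartheta^{j-1}|Q_0|^{-(m+1)/2},$$
which proves (a).

(b) The right side of (4.1) extends $z\mapsto P(1-\mathrm it-z,x)$ holomorphically to the complement of the two rays $z=1-\mathrm i(t+\tau)$, where $\tau$ is real and $|\tau|\ge|x|$. On these rays,
$$|z|^2\ge1+(|x|-|t|)^2\ge1+\rho^2 .$$
For $|z|\le1+2\sigma$, both factors $1-\mathrm it-z\pm\mathrm i|x|$ therefore have modulus at least $\beta(1+|x|)$. So the extension is holomorphic near this disc and bounded on it by $C(1+|x|)^{-m-1}$.

Its Taylor coefficients at $0$ are $E^t_j(x)$. Since the right side of (4.1) is odd in $\zeta$, its value at $z=1+\sigma$ is $-P(\sigma+\mathrm it,x)$. Thus
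$$R^t_n(x)=-\sum_{j>n}(1+\sigma)^jE^t_j(x),$$
and Cauchy's estimates prove (b). ∎

We also use the following standard form of the two-constants theorem. It follows from the one-variable theorem [11, Section 4.3], applied in each variable and then along chains of balls.

> **(TC)** Let $O\subset\mathbb C^m$ be open and $Z\subset O$ compact. Let $Y\subset O\cap\mathbb R^m$ be open in $\mathbb R^m$ and meet every component of $O$. There is $\theta\in(0,1)$ such that every holomorphic $F$ with $|F|\le1$ on $O$ and $|F|\le\eta\le1$ on $Y$ satisfies $|F|\le\eta^\theta$ on $Z$.

We can now prove the unique continuation theorem. The statement in the introduction is the case $\varepsilon=0$.

**Theorem 4.1.** Let $T\in\mathbb R\setminus\{0\}$. Let $\Gamma\subset\mathbb R^m$ be the full preimage of a non-contractible closed curve in $\mathbb R^m/2\pi\mathbb Z^m$. Let $f\in L^2_\delta$, and let $g\in L^2(D)$, extended by zero, vanish wherever $\operatorname{dist}(x,\Gamma)<\delta$. Assume $\|f\|_{L^1},\|g\|_{L^1}\le1$, and put
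$$d_l=e^{\mathrm iT|l|}\hat f(l)-\hat g(l),\qquad\varepsilon=\sup_{|l|\ge N_0}e^{-|l|/4}|d_l| .$$
There are $C,\theta>0$, depending only on $m,\delta,T,\Gamma,N_0$, such that
$$|\hat f(l)|\le Ce^{|l|/2}\varepsilon^\theta,\qquad l\in\mathbb Z^m .$$

*Proof.* Since $|\hat f|\le1$, it suffices to prove $|\hat f(l)|\le Ce^{|l|/2-\beta n}$ for every integer $n\ge1$ with $\varepsilon\le e^{-n}$. All constants below are independent of $n,f,g$.

Write $\Gamma_r=\{y\in\mathbb C^m:\operatorname{dist}(y,\Gamma)<r\}$, which is a periodic set. We use Poisson's summation formula
$$[F](y):=\sum_{\nu\in\mathbb Z^m}F(y+2\pi\nu)=(2\pi)^{-m}\sum_l\hat F(l)e^{\mathrm il\cdot y}.$$
Each function to which we apply it is continuous, is $O(|y|^{-m-1})$ by Lemma 4.1, and has an exponentially decaying Fourier transform.

*Step 1: separating the periodic copies.* Let $j\le n$ and $y\in\Gamma_{\delta/2}\cap\mathbb R^m$. By (4.2),
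$$\big|[E^T_{j,\omega}*f](y)-[E^0_{j,\omega}*g](y)\big|\le\sum_lp_j(|l|)|d_l|\le C\frac{N_0^j}{j!}+C2^je^{-n}\le C(2/e)^j .$$
All the points $y+2\pi\nu$ are at distance at least $\delta/2$ from the support of $g$. Lemma 4.1(a) thus gives $|[E^0_{j,\omega}*g](y)|\le Ce^{-\beta j}$. Consequently
$$|[E^T_{j,\omega}*f](y)|\le Ce^{-\beta j}.\tag{4.4}$$

We claim that the single term $E^T_{j,\omega}*f(y)$ satisfies a bound of the same form. If $\operatorname{dist}(y+T\omega,K_\delta)\ge\delta$, this follows from Lemma 4.1(a). Otherwise
$$\operatorname{dist}(y+2\pi\nu+T\omega,K_\delta)\ge\delta\quad\text{for all }\nu\ne0,$$
because distinct periodic copies of $K_\delta$ are at least $2\delta$ apart. The terms with $\nu\neq0$ in (4.4) then sum to $O(e^{-\beta j})$, which proves the claim.

Integrating over $\omega$ and using (4.3), we find $\beta_0>0$ with
$$|E^T_j*f(y)|\le Ce^{-\beta_0j},\qquad j\le n,\quad y\in\Gamma_{\delta/2}\cap\mathbb R^m.\tag{4.5}$$

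*Step 2: continuation along $\Gamma$.* Let $0<r\le\delta/4$. The function $E^T_j*f$ is holomorphic for $|\Im y|<1$. For $|\Im y|\le2r$,
$$|E^T_j*f(y)|\le C\int_0^\infty e^{2r\tau}p_j(\tau)\tau^{m-1}d\tau\le C(1+j)^me^{4rj}.$$
Apply (TC) and (4.5) on a complex ball of radius $2r$ centred on $\Gamma$. Take for $Y$ its real points and for $Z$ the concentric closed ball of radius $r$. By scaling, the exponent $\theta_0$ depends only on $m$. Hence
$$|E^T_j*f|\le C(1+j)^me^{(4r-\beta_0\theta_0)j}\quad\text{on }\Gamma_r,\qquad j\le n.$$
Fix $r$ so small that the right side is at most $Ce^{-\beta_1j}$ for some $\beta_1>0$. Then fix $\sigma\in(0,r]$ with
$$1+\sigma<e^{\beta_1},\qquad(1+2\sigma)^2<1+\delta^2/4 .$$
With these choices, $R^T_n*f$ is holomorphic on $O=\Gamma_{\sigma/2}$ and bounded there independently of $n$.

By Lemma 4.1(b),
$$|R^T_n*f(y)|\le Ce^{-\beta n}(1+|y|)^{-m-1}\tag{4.6}$$
for all real $y$ with $|y|>|T|+\pi\sqrt m+1$. Since the closed curve is not contractible, every point of $\Gamma$ lies on an unbounded curve contained in $\Gamma$. Thus every component of $O$ contains such points $y$.

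The remaining points of $Y_0=\Gamma_{\sigma/4}\cap\mathbb R^m$ lie in a compact subset of $O$. By (TC), estimate (4.6) therefore holds on all of $Y_0$, with a smaller $\beta$. The same estimate holds for $R^0_n*g$ on $Y_0$, directly by Lemma 4.1(b).

*Step 3: the second equation.* We have
$$\widehat{R^t_n}(\xi)=e^{\mathrm it|\xi|}q_n(|\xi|)+e^{-(\sigma+\mathrm it)|\xi|},\qquad q_n=\sum_{j\le n}(1+\sigma)^jp_j .$$
Put $\tilde d_l=e^{-\mathrm iT|l|}\hat f(l)-\hat g(l)$. Periodizing the two estimates of Step 2 and subtracting gives
$$\Big|\sum_l\big(q_n(|l|)d_l+e^{-\sigma|l|}\tilde d_l\big)e^{\mathrm il\cdot y}\Big|\le Ce^{-\beta n},\qquad y\in Y_0 .$$
Since $\sigma\le1/4$, (4.2) gives $q_n(\tau)\le2(5/2)^ne^{-\tau/2}$. Hence
$$\sum_{|l|\ge N_0}q_n(|l|)|d_l|\le C(5/2)^ne^{-n}\le Ce^{-\beta n}.$$
It follows that
$$F(y)=\sum_{|l|<N_0}q_n(|l|)d_le^{\mathrm il\cdot y}+\sum_le^{-\sigma|l|}\tilde d_le^{\mathrm il\cdot y}$$
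is $O(e^{-\beta n})$ on $Y_0$. Because $q_n(\tau)\le e^{\sigma\tau}$ and $|d_l|,|\tilde d_l|\le2$, the function $F$ is holomorphic and bounded independently of $n$ for $|\Im y|<\sigma/2$. By (TC), $F=O(e^{-\beta n})$ on $\overline D$.

Taking Fourier coefficients yields $|\tilde d_l|\le Ce^{|l|/4-\beta n}$ for $|l|\ge N_0$. Since $d_l-\tilde d_l=2\mathrm i\sin(T|l|)\hat f(l)$, there is $\beta_2>0$ with
$$|\sin(T|l|)\hat f(l)|\le Ce^{|l|/4-\beta_2n},\qquad|l|\ge N_0.\tag{4.7}$$

*Step 4: removing the sine.* Fix $l^0\in\mathbb Z^m$ and an integer $p\ge1$. With $\operatorname{sinc}t=t^{-1}\sin t$, define $\psi$ by
$$\hat\psi(\xi)=\prod_{i=1}^m\operatorname{sinc}^p\frac{\delta(\xi_i-l^0_i)}{2p}.$$
Then $\psi$ is supported in $[-\delta/2,\delta/2]^m$, so $f*\psi\in L^2_{\delta/2}$. Also $\hat\psi(l^0)=1$ and $|\hat\psi|\le1$.

The cube $|l-l^0|_\infty\le4p/\delta$ contains at most $Cp^m$ lattice points. The bound $|\operatorname{sinc}t|\le\min\{1,|t|^{-1}\}$ shows that the sum of $|\hat\psi(l)|^2$ outside this cube is at most $Cp^m4^{-p}$. Apply Theorem 3.1 to $f*\psi$, using (4.7) inside the cube and $|\hat f|\le1$ outside. This gives
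$$\frac{|\hat f(l^0)|}{1+|l^0|}\le Cp^{m/2}\Big(e^{|l^0|/4+\sqrt m\,p/\delta-\beta_2n}+2^{-p}\Big).$$
The choice $p=\lceil\beta_2\delta n/(2\sqrt m)\rceil$ yields $|\hat f(l^0)|\le Ce^{|l^0|/2-\beta n}$, as required. ∎

Our main result answers Problem 2.1. For $N\ge1$, let
$$\Lambda_N=\{l\in\mathbb Z^m:\ |l|\ge N_0,\ |l|_\infty\le N\}.$$

**Theorem 4.2.** Let $m\ge2$ and $\alpha\ne0$, and let $S,S'\in L^2_\delta$ be complex sources.

(i) Suppose that $c_l>0$ whenever $\hat S(l)\ne0$. If $U_l(S)=U_l(S')$ and $V_l(S)=V_l(S')$ for all but finitely many $l$, then $S=S'$.

(ii) Let $s>0$, $\|S\|_s,\|S'\|_s\le M$ and $0<\epsilon\le1/2$. If $S$ satisfies (2.2) and $\eta_l\le\epsilon M$ on $\Lambda_N$, then
$$\|S-S'\|_{L^2}\le CM\big(N^{-s}+|\log\epsilon|^{-s}\big).\tag{4.8}$$
Estimate (4.8) also holds if (2.2) and the bound on $\eta_l$ are replaced by $|\mathcal A(S-S')|\le12\epsilon M$ on $\Lambda_N$.

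*Proof.* Let $f$ be a positive multiple of $S-S'$ with $\|f\|_{L^1}\le1$, and let $g(x)=-\overline{f(-x)}$. Then $g\in L^2_\delta$ and $\hat g=-\overline{\hat f}$. Take $T=2\alpha$, and let $\Gamma$ be the preimage of the closed curve $t\mapsto(t,\pi,\dots,\pi)$. Since $m\ge2$, we have $\operatorname{dist}(\Gamma,K_\delta)\ge\delta$. Theorem 4.1 applies, with
$$d_l=2e^{\mathrm i\alpha|l|}\mathcal Af(l).$$

(i) Choose $N_0$ so that the data agree for $|l|\ge N_0$. For these $l$, formula (2.1) gives $d_l=0$ if $c_l>0$. If $c_l=0$, then $\hat S(l)=\hat S'(l)=0$, and again $d_l=0$. Hence $f=0$.

(ii) By (2.3), it suffices to prove the last assertion. Take $f=(S-S')/(2(2\pi)^{m/2}M)$ and $\lambda=\min\{|\log\epsilon|,N/4\}$. Then
$$\varepsilon\le C(\epsilon+e^{-N/4})\le Ce^{-\lambda}.$$
We use Theorem 4.1 for $|l|\le\theta\lambda$, and $\|f\|_s\le1$ for the other indices. This gives
$$\|f\|_0^2\le C(1+\lambda)^me^{-\theta\lambda}+(1+\theta\lambda)^{-2s}\le C\lambda^{-2s},$$
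which implies (4.8). ∎

The second reference source of [20] gives the intensity $W_l=|\hat S(l)+\mathrm ic_le^{-\mathrm i\alpha|l|}|$. We have
$$W_l^2-U_l^2-c_l^2=2c_l\,\mathcal A(-\mathrm iS)(l),\qquad V_l^2-W_l^2=2c_l\,\mathcal A((1+\mathrm i)S)(l).$$
The proof above shows that $\mathcal A$ is injective on $L^2_\delta$. Thus, for known positive strengths, any two of the three data sets of [20] determine the source.

## 5 Fourier method with one reference source

Formula (2.1) turns the reconstruction into a convex problem. Suppose that $S\in L^2_\delta$ satisfies (2.2) and $\|S\|_s\le M$, and that the measurement errors are at most $\eta=\epsilon M$.

> **Algorithm.**
>
> **Step 1.** For $l\in\Lambda_N$, measure the noisy moduli $U^\eta_l,V^\eta_l\ge0$.
>
> **Step 2.** Put $f_l=\big((V_l^\eta)^2-(U_l^\eta)^2-c_l^2\big)/(2c_l)$ if $c_l>\eta$, and $f_l=0$ otherwise.
>
> **Step 3.** Let $S_*$ minimize $\|F\|_s$ over all $F\in L^2_\delta$ with $|\mathcal AF(l)-f_l|\le6\eta$ on $\Lambda_N$.

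The calculation that proved (2.3) shows that $S$ satisfies the constraints. The feasible set is therefore a nonempty closed convex subset of a Hilbert space, so $S_*$ exists and is unique. Moreover $\|S_*\|_s\le M$ and $|\mathcal A(S-S_*)|\le12\epsilon M$ on $\Lambda_N$. By Theorem 4.2,
$$\|S-S_*\|_{L^2}\le CM\big(N^{-s}+|\log\epsilon|^{-s}\big).$$
For exact data the error is $O(N^{-s})$, the same order as for the truncated Fourier series with known phases.

## 6 Examples

The following examples show that the hypotheses and rates are sharp.

**Example 6.1 (The reference source must move).** Put the reference at any fixed $z\in\mathbb R^m$, so that the second intensity is $|\hat S(l)+c_le^{-\mathrm il\cdot z}|$. Choose $x_0\in D\cap(z+\pi\mathbb Z^m)$ and a real even $\phi\in C_c^\infty\setminus\{0\}$ with small support. For $S=\mathrm i\phi(\cdot-x_0)$, the numbers
$$e^{\mathrm il\cdot z}\hat S(l)=\pm\mathrm i\hat\phi(l)$$
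are purely imaginary. Hence $S$ and $-S$ have the same data, however far $z$ is from $D$.

The case $z=0$ shows that $\alpha\ne0$ is necessary. The sources $\pm\mathrm i\phi$ with $\alpha=\pi$ show that Theorem 4.2 fails for $m=1$.

**Example 6.2 (One intensity does not suffice for complex sources).** The data $U_l$ do not distinguish $S$ from $-S$. Given $\alpha$, $s>0$ and any bounded strengths $c_l$, we construct two distinct sources in $H^s$ with the same $V_l$ for all $l\ne0$.

Choose a finite smooth partition of unity $\psi_\nu\ge0$ on $\Omega$, indexed by $J$ vectors $\nu\in\mathbb Z^m$, with $|\alpha\omega+\pi\nu/2|_\infty\le1$ on $\operatorname{supp}\psi_\nu$. This is possible because $\pi/4<1$. Let $a(\xi)$ be smooth, zero near the origin, and equal to $|\xi|^{-s-m-1}$ for $|\xi|\ge1$. For $t\in[0,1]^J$, define $F$ by
$$\hat F(\xi)=\mathrm ie^{-\mathrm i\alpha|\xi|}a(\xi)\tau(\xi),\qquad\tau(\xi)=\sum_\nu t_\nu\psi_\nu(\xi/|\xi|)e^{-\mathrm i\pi\nu\cdot\xi/2}.$$

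For $l\in2\mathbb Z^m\setminus\{0\}$, the number $\tau(l)$ is a real linear form in $t$ with a coefficient of modulus at least $1/J$. The set of $t$ with $|\tau(l)|<\beta|l|^{-m-1}$ thus has measure at most $2J\beta|l|^{-m-1}$. For small $\beta$ these measures sum to less than one. Fix $t$ outside all these sets.

Let $\chi\in C_c^\infty((-\pi/2,\pi/2)^m)$ equal one on $[-6/5,6/5]^m$. For $x\in\operatorname{supp}(1-\chi)$ and $\xi/|\xi|\in\operatorname{supp}\psi_\nu$, the phase $x\cdot\xi-\alpha|\xi|-\pi\nu\cdot\xi/2$ has $\xi$-gradient of modulus at least $\beta(1+|x|)$. Repeated integration by parts, as in [14, Chapter VIII], shows that $(1-\chi)F$ is a Schwartz function. Therefore $h=\chi F$ belongs to $H^s$, and for large $l\in2\mathbb Z^m$,
$$|\hat h(l)|\ge\beta|l|^{-s-2m-2},\qquad\mathcal Ah(l)=O(|l|^{-\infty}).$$

For $l\in2\mathbb Z^m$, put $\mu_l=-c_l\,\mathcal Ah(l)/\overline{\hat h(l)}$, with $\mu_l=0$ if $l=0$ or $\hat h(l)=0$. This sequence decreases rapidly. Let $\chi_0\in C_c^\infty(D)$ be a mollification of $\pi^{-m}\mathbf 1_{[-\pi/2,\pi/2]^m}$, so that $\hat\chi_0(0)=1$ and $\hat\chi_0=0$ on $2\mathbb Z^m\setminus\{0\}$. Set
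$$S_0(x)=\chi_0(x)\sum_{l\in2\mathbb Z^m}\mu_le^{\mathrm il\cdot x},\qquad H(x)=\sum_{v\in\{\pm1\}^m}h(x-\pi v/2).$$
Both functions lie in $H^s$ and are compactly supported in $D$, and $H\neq0$.

On $2\mathbb Z^m$ we have $\hat S_0(l)=\mu_l$ and $\hat H(l)=\pm2^m\hat h(l)$. At all other lattice points, $\hat H(l)=0$. Hence, for every $l\ne0$,
$$V_l(S_0+H)^2-V_l(S_0-H)^2=4\Re\Big(\overline{\hat H(l)}\big(\hat S_0(l)+c_le^{-\mathrm i\alpha|l|}\big)\Big)=0 .$$
Together with Theorems 3.2 and 4.2, this settles the count for a reference of constant strength. One of the two intensities suffices for real $H^3$ sources, and both are needed for complex ones.

**Example 6.3 (The rates in (4.8) are optimal).** For any strengths, (2.1) and the inequality $V_l(S)+V_l(-S)\ge2c_l$ show that the pair $S,-S$ satisfies
$$\eta_l\le2|\mathcal AS(l)|.\tag{6.1}$$
Choose $\nu\in\mathbb Z$ with $|\alpha+\pi\nu|\le\pi/2$, and let
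$$F_j(x)=\mathrm iE^{-\alpha}_{j,e_1}(x-\pi\nu e_1),\qquad e_1=(1,0,\dots,0).$$
Then $\mathcal AF_j(l)=0$ for all $l$. Let $\chi$ be smooth, supported in $K_\delta$, and equal to one near $(\alpha+\pi\nu)e_1$. By Lemma 4.1(a), $(1-\chi)F_j$ is $O(e^{-\beta j})$ in both $L^1$ and $L^2$.

For $r\ge0$, polar coordinates give
$$\int|\xi|^{2r}|\hat F_j|^2d\xi=\frac{Z_{2j}}{(j!)^2}\int_0^\infty\tau^{2j+2r+m-1}e^{-2\tau}d\tau .$$
By Stirling's formula, $\|F_j\|_{L^2}^2\ge\beta j^{-m-1}$ and $\|F_j\|_{H^s}\le Cj^s\|F_j\|_{L^2}$. Thus, for large $j$, the source $S_j=M\chi F_j/\|\chi F_j\|_s$ satisfies
$$\|S_j\|_s=M,\qquad\|S_j\|_{L^2}\ge\beta Mj^{-s},\qquad\sup_l|\mathcal AS_j(l)|\le CMe^{-\beta j}.$$
For small $\epsilon$, take $j=\lceil C|\log\epsilon|\rceil$ with $C$ large. By (6.1), the data of $\pm S_j$ differ by at most $\epsilon M$ on the whole lattice. The two sources are at distance at least $\beta M|\log\epsilon|^{-s}$.

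For the other term in (4.8), take $(2N+1)^m+1$ disjoint translates in $K_\delta$ of a fixed bump function rescaled to diameter $\beta/N$. Their span contains $S\ne0$ with $\hat S=0$ on $\Lambda_N$, and $\|S\|_s\le CN^s\|S\|_0$. The sources $\pm S$ have the same data on $\Lambda_N$, so $N^{-s}$ cannot be improved either.

For complex sources, the second reference source of [20] is therefore unnecessary for uniqueness, but removing it reduces the stability to a logarithmic rate.

**Example 6.4 (The loss of one derivative occurs).** Take $\alpha=\pi$, as in [20]. Let $S_n(x)=\phi(x)\sin nx_1$, where $\phi\ne0$ is smooth, real, even and supported in $K_\delta$. Then
$$\hat S_n(l)=\frac{\hat\phi(l-ne_1)-\hat\phi(l+ne_1)}{2\mathrm i}$$
is purely imaginary. For $l\ne0$,
$$|\mathcal AS_n(l)|=|\sin(\pi|l|)|\,|\hat S_n(l)|\le\pi\frac{|l|^2-l_1^2}{|l|}|\hat S_n(l)| .$$
Since $\hat\phi$ decreases rapidly, (6.1) gives $(\sum_l\eta_l^2)^{1/2}=O(1/n)$ for the pair $\pm S_n$. On the other hand, $\|S_n\|_{-t}\ge\beta n^{-t}$ for large $n$. Hence $\|\cdot\|_{-1}$ in Theorem 3.2(i) cannot in general be replaced by $\|\cdot\|_{-t}$ with $t<1$.
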